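# A short complexity proof for a Mehrotra-type predictor–corrector algorithm for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Yang [Optim. Methods Softw. 28 (2013), pp. 1179–1194] proved that their safeguarded Mehrotra-type algorithm for semidefinite programming needs $O(n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$ iterations to reduce the duality gap to $\varepsilon$. The algorithm uses the Nesterov–Todd direction and starts from a strictly feasible point $(X^0,y^0,S^0)$ in the wide neighbourhood $\mathcal N_\infty^-(\gamma)$, with $\gamma\in(0,\frac12)$ fixed. We give a shorter proof for the same algorithm under the same assumptions. The main estimate, on Mehrotra's second-order term, follows by expanding one inner product of two positive semidefinite matrices. The guaranteed safeguard step also improves from $3\gamma/(5n)$ to $4\gamma/(3n)$.

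**Keywords:** semidefinite programming; interior-point methods; Mehrotra-type algorithm; Nesterov–Todd direction; polynomial complexity

**AMS Subject Classification:** 65K05; 90C22; 90C51

## 1. Introduction

Primal–dual interior-point methods are a standard tool for linear programming (LP) and semidefinite programming (SDP). Many implementations follow Mehrotra [5]: an affine scaling direction is computed first, and is then used both to choose the barrier parameter and to add a second-order term to the Newton system. This extra term is the main obstacle in a complexity analysis.

For LP, Salahi *et al.* [9] added a safeguard to Mehrotra's method and obtained an $O(n\log(1/\varepsilon))$ bound for a version with a damped second-order term. Koulaei and Terlaky [2] carried the method over to SDP, using the Nesterov–Todd (NT) direction [7]. Liu, Liu and Yang [4] reported an error in the proof of the corresponding bound in [2]. They changed the predictor step size and proved the bound for the resulting algorithm. Other Mehrotra-type schemes are analysed in [3,8,12], and a recent arc-search method in [11]. Those papers treat different algorithms, and the proof in [4] is the only one we know for the algorithm considered here.

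The core of that proof is a norm estimate for the second-order term [4, Lemmas 3.1–3.6]. It shows that the inverse Lyapunov operator is self-adjoint and order preserving, and applies this operator twice. It then splits the second-order term into positive and negative parts, whose eigenvalues are controlled by Weyl's theorem.

In this paper we avoid all of these steps. After scaling, the second-order term lies between two multiples of a positive definite matrix and is orthogonal to that matrix. The two slacks are positive semidefinite, so their inner product is non-negative. Written out, this is the required estimate, inequality (12) below.

The ingredients have the following origins. Multiplying the two slacks is the device behind the variance inequality of Bhatia and Davis [1]. Lemma 3.1 is a Frobenius-norm arithmetic–geometric mean inequality, and a special case of one used for SDP by Monteiro [6]. The two-sided bound on the second-order term comes from [4, Lemma 3.3], and the passage from a bound on the direction to a step size and an iteration count follows [4,9]. We prove each of these facts where it is used. Our contribution is to combine the first two in place of the operator and eigenvalue analysis of [4].

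Section 2 states the problem and the algorithm. Section 3 contains the proof, and Section 4 concludes.

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, and $G\succeq K$ ($G\succ K$) if $G-K$ is positive semidefinite (definite). The inner product is $\langle G,K\rangle=\mathrm{Tr}(G^{\mathrm T}K)$, with norm $\|\cdot\|_{\mathrm F}$. The symmetric part of $G$ is $H(G)=\frac12(G+G^{\mathrm T})$, and $H_P(G)=H(PGP^{-1})$ for non-singular $P$. If $G$ has real spectrum, $\lambda_{\min}(G)$ is its smallest eigenvalue.

## 2. The SDP problem and the algorithm

Let $b\in\mathbb R^m$ and $C,A_1,\dots,A_m\in\mathcal S^n$, with the $A_i$ linearly independent. The primal and dual problems are

$$
\begin{aligned}
&\text{(P)}\quad \min\ \langle C,X\rangle\quad\text{s.t. } \langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\\
&\text{(D)}\quad \max\ b^{\mathrm T}y\quad\text{s.t. } \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0.
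\end{aligned}
$$

Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$, and put $\mu_g=\langle X,S\rangle/n$. The iterates are kept in

$$\mathcal N_\infty^-(\gamma)=\{(X,y,S)\in\mathcal F^0:\lambda_{\min}(XS)\ge\gamma\mu_g\}.$$

At a point of $\mathcal F^0$, the NT scaling matrix is $P=W^{1/2}$, where $W=S^{1/2}(S^{1/2}XS^{1/2})^{-1/2}S^{1/2}$. For this $P$ and every $R\in\mathcal S^n$, the system

$$
\langle A_i,\Delta X\rangle=0\ \ (i=1,\dots,m),\qquad
\sum_{i=1}^m\Delta y_iA_i+\Delta S=0,\qquad
H_P(X\Delta S+\Delta XS)=R
\tag{1}
$$

has a unique solution in $\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ [10]. The first two equations give $\langle\Delta X,\Delta S\rangle=0$.

The *predictor* $(\Delta X^{\mathrm a},\Delta y^{\mathrm a},\Delta S^{\mathrm a})$ solves (1) with $R=-H_P(XS)$. Its step size is the largest $\alpha_{\mathrm a}\in(0,1]$ such that

$$H_P\big((X+\alpha_{\mathrm a}\Delta X^{\mathrm a})(S+\alpha_{\mathrm a}\Delta S^{\mathrm a})\big)\succeq0.\tag{2}$$

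For a target $\mu\ge0$, the *corrector* $(\Delta X,\Delta y,\Delta S)$ solves (1) with

$$R=\mu I-H_P(XS)-\alpha_{\mathrm a}H_P(\Delta X^{\mathrm a}\Delta S^{\mathrm a}).$$

Set $(X(\alpha),y(\alpha),S(\alpha))=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$ and $\mu_g(\alpha)=\langle X(\alpha),S(\alpha)\rangle/n$. The corrector step size $\alpha_c$ is the largest $\alpha\in[0,1]$ for which this point lies in $\mathcal N_\infty^-(\gamma)$.

**Algorithm 1** (Liu, Liu and Yang [4]). Given $\varepsilon>0$, $\gamma\in(0,\frac12)$ and $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$, start at this point and repeat the following while $\langle X,S\rangle>\varepsilon$.

1. Compute $P$, the predictor and $\alpha_{\mathrm a}$.
2. (*Mehrotra step*) If $\alpha_{\mathrm a}\ge0.1$, compute the corrector and $\alpha_c$ for $\mu=(1-\alpha_{\mathrm a})^3\mu_g$.
3. (*Safeguard*) If $\alpha_{\mathrm a}<0.1$, or if step 2 gave $\alpha_c<3\gamma/(5n)$, compute the corrector and $\alpha_c$ for $\mu=\gamma\mu_g/(1-\gamma)$.
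4. Move to $(X(\alpha_c),y(\alpha_c),S(\alpha_c))$.

*Remark 1.* A limit of points of $\mathcal N_\infty^-(\gamma)$ either belongs to $\mathcal N_\infty^-(\gamma)$ or is feasible with zero gap. So the maximum defining $\alpha_c$ is attained unless the supremum leads to an optimal solution. In that case the algorithm is understood to take this step and stop.

## 3. Complexity analysis of the algorithm

We first rewrite one iteration in scaled variables. We then bound the corrector, deduce a step size and count the iterations. Throughout, $\gamma\in(0,\frac12)$ and the current point lies in $\mathcal N_\infty^-(\gamma)$.

### 3.1 Scaling

Since $WXW=S$, we may define $V=PXP=P^{-1}SP^{-1}\succ0$. The matrix $V^2=PXSP^{-1}$ is similar to $XS$, so

$$V^2\succeq\gamma\mu_gI,\qquad\|V\|_{\mathrm F}^2=n\mu_g.\tag{3}$$

Put $D_X=P\Delta XP$ and $D_S=P^{-1}\Delta SP^{-1}$, and define $D_X^{\mathrm a},D_S^{\mathrm a}$ likewise from the predictor. The second-order term is $M=H(D_X^{\mathrm a}D_S^{\mathrm a})$. Orthogonality of the primal and dual directions gives $\mathrm{Tr}\,M=0$ and $\langle D_X,D_S\rangle=0$.

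The predictor equation, condition (2) and the corrector equation now read

$$H\big(V(D_X^{\mathrm a}+D_S^{\mathrm a})\big)=-V^2,\tag{4}$$

$$(1-\alpha_{\mathrm a})V^2+\alpha_{\mathrm a}^2M\succeq0,\tag{5}$$

$$H\big(V(D_X+D_S)\big)=\mu I-V^2-\alpha_{\mathrm a}M.\tag{6}$$

Expanding $H((V+\alpha D_X)(V+\alpha D_S))$ by means of (6) yields

$$H_P(X(\alpha)S(\alpha))=(1-\alpha)V^2+\alpha\mu I-\alpha\alpha_{\mathrm a}M+\alpha^2H(D_XD_S).\tag{7}$$

Taking traces, we get

$$\mu_g(\alpha)=(1-\alpha)\mu_g+\alpha\mu.\tag{8}$$

### 3.2 Technical results

**Lemma 3.1.** *If $Z\in\mathcal S^n$ and $H(VZ)=R$, then $\|Z\|_{\mathrm F}\le\|V^{-1/2}RV^{-1/2}\|_{\mathrm F}$.*

*Proof.* In an orthonormal basis where $V=\mathrm{diag}(v_1,\dots,v_n)$, the $(i,j)$ entry of $V^{-1/2}RV^{-1/2}$ is $\dfrac{v_i+v_j}{2\sqrt{v_iv_j}}\,Z_{ij}$. The factor in front of $Z_{ij}$ is at least $1$. ∎

By (4), the lemma applies to $Z=D_X^{\mathrm a}+D_S^{\mathrm a}+V$ with $R=0$, so $D_X^{\mathrm a}+D_S^{\mathrm a}=-V$. The identity

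$$4H(FG)=(F+G)^2-(F-G)^2\qquad(F,G\in\mathcal S^n)\tag{9}$$

therefore gives

$$M\preceq\tfrac14V^2.\tag{10}$$

The next lemma contains the main estimate.

**Lemma 3.2.** *If $0\le\mu\le2\gamma\mu_g$, then the corrector satisfies*

$$H(D_XD_S)\succeq-\tfrac9{16}n\mu_gI.\tag{11}$$

*Proof.* Let $K=V^{-1/2}MV^{-1/2}$, so that $\langle V,K\rangle=\mathrm{Tr}\,M=0$. By (10) and (5), both $\frac14V-K$ and $(1-\alpha_{\mathrm a})V+\alpha_{\mathrm a}^2K$ are positive semidefinite. Hence

$$0\le\big\langle\tfrac14V-K,\ (1-\alpha_{\mathrm a})V+\alpha_{\mathrm a}^2K\big\rangle=\tfrac14(1-\alpha_{\mathrm a})\|V\|_{\mathrm F}^2-\|\alpha_{\mathrm a}K\|_{\mathrm F}^2.\tag{12}$$

In particular, $\|\alpha_{\mathrm a}K\|_{\mathrm F}\le\frac12\|V\|_{\mathrm F}$.

By (3), each eigenvalue $v$ of $V$ satisfies $0\le\mu\le2v^2$, that is, $|\mu/v-v|\le v$. Thus $\|\mu V^{-1}-V\|_{\mathrm F}\le\|V\|_{\mathrm F}$. Applying Lemma 3.1 to (6), we obtain

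$$\|D_X+D_S\|_{\mathrm F}\le\|\mu V^{-1}-V-\alpha_{\mathrm a}K\|_{\mathrm F}\le\tfrac32\|V\|_{\mathrm F}.$$

The left-hand side equals $\|D_X-D_S\|_{\mathrm F}$, because $\langle D_X,D_S\rangle=0$. So (9) and (3) give

$$H(D_XD_S)\succeq-\tfrac14(D_X-D_S)^2\succeq-\tfrac14\|D_X-D_S\|_{\mathrm F}^2\,I\succeq-\tfrac9{16}n\mu_gI.\qquad∎$$

**Theorem 3.3.** *Let $\gamma\in(0,\frac12)$, $(X,y,S)\in\mathcal N_\infty^-(\gamma)$ and $\mu=\gamma\mu_g/(1-\gamma)$. Then $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N_\infty^-(\gamma)$ for all $0\le\alpha\le4\gamma/(3n)$. In particular, $\alpha_c\ge4\gamma/(3n)$.*

*Proof.* We have $\mu\le2\gamma\mu_g$ and $\mu=\gamma\mu_g+\gamma\mu$. Also $1-\frac54\alpha>0$, since $\alpha<\frac23$. Substitute (10) and (11) into (7), and use $0\le\alpha_{\mathrm a}\le1$, (3) and (8):

$$
\begin{aligned}
H_P(X(\alpha)S(\alpha))
&\succeq\Big[\big(1-\tfrac54\alpha\big)\gamma\mu_g+\alpha(\gamma\mu_g+\gamma\mu)-\tfrac9{16}\alpha^2n\mu_g\Big]I\\
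&=\Big[\gamma\mu_g(\alpha)+\alpha\mu_g\big(\tfrac34\gamma-\tfrac9{16}n\alpha\big)\Big]I
\ \succeq\ \gamma\mu_g(\alpha)I.
\end{aligned}
$$

Let $\lambda$ be a real eigenvalue of $X(\alpha)S(\alpha)$, and let $u$ be a real unit eigenvector of $PX(\alpha)S(\alpha)P^{-1}$ for $\lambda$. Then

$$\lambda=u^{\mathrm T}H_P(X(\alpha)S(\alpha))u\ge\gamma\mu_g(\alpha)>0.$$

Hence $X(\alpha)$ and $S(\alpha)$ are non-singular on the whole interval, and by continuity they remain positive definite. Their product is then similar to the symmetric matrix $X(\alpha)^{1/2}S(\alpha)X(\alpha)^{1/2}$. All its eigenvalues are therefore real, and so at least $\gamma\mu_g(\alpha)$. The linear constraints are preserved by (1). ∎

### 3.3 Polynomial complexity

We can now prove the main theorem of [4] (Theorem 3.10 there), with an explicit constant.

**Theorem 3.4.** *Let $\gamma\in(0,\frac12)$, $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\varepsilon<\mathrm{Tr}(X^0S^0)$. Put*

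$$\delta=\min\left\{\frac{4\gamma}{25},\ \frac{4\gamma(1-2\gamma)}{3(1-\gamma)}\right\}.$$

*Algorithm 1 stops at a feasible point with $\mathrm{Tr}(XS)\le\varepsilon$ after at most*

$$\left\lceil\frac n\delta\log\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}\right\rceil$$

*iterations. For fixed $\gamma$, this is $O(n\log(\mathrm{Tr}(X^0S^0)/\varepsilon))$.*

*Proof.* By (8), an iteration multiplies the gap by $1-\alpha_c(1-\mu/\mu_g)$.

If the Mehrotra step is accepted, then $\alpha_c\ge3\gamma/(5n)$ and $1-\mu/\mu_g\ge1-0.9^3=0.271$. Otherwise the safeguard is used. Then $1-\mu/\mu_g=(1-2\gamma)/(1-\gamma)$, and $\alpha_c\ge4\gamma/(3n)$ by Theorem 3.3.

In both cases $\alpha_c(1-\mu/\mu_g)\ge\delta/n$. After $k$ iterations the gap is thus at most $e^{-k\delta/n}\,\mathrm{Tr}(X^0S^0)$, which proves the bound. ∎

## 4. Conclusions

We have reproved the iteration bound of Liu, Liu and Yang with their algorithm and assumptions unchanged. The second-order term is controlled by the scalar arithmetic–geometric mean inequality and the single inner product (12), which replace the Lyapunov operator calculus and the spectral splitting of [4]. The same argument lengthens the guaranteed safeguard step from $3\gamma/(5n)$ to $4\gamma/(3n)$.

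The predictor rule (2) enters the estimates only by making the second matrix in (12) positive semidefinite. We make no claim about the possibly longer predictor step of Koulaei and Terlaky [2], which need not satisfy (2).
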